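\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\huge Sharpness of $\ell_1$-Stability Certificates for Two-Matrix Stochastic Models in Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear Markov chains in which a reinforcement function $r$ divides the mass at each state between two stochastic matrices. The $\ell_1$-theory of Askarzadeh, Fu, Halder, Chen and Georgiou certifies global stability for all pairs of positive matrices when $0\le(xr(x))'\le1$. We show that this condition is also necessary, provided $r$ is $C^2$ with $r(0)\in\{0,1\}$ and $r'(0)\ne0$. When it fails, some pairs yield several fixed points and some yield positive topological entropy. For exponential and linear reinforcement we find, for every number of states $n\ge2$, the exact range of the gain $\gamma$ in which all positive pairs have a unique fixed point. In the exponential case the certificate requires $\gamma\le1$, and the exact range is $\gamma\le1+2^{n/2}/(2^{n-2}+1)$. In both cases, if the gain exceeds the certified range by a small relative amount $\epsilon$, the least number of states that permits several fixed points is $2\log_2(1/\epsilon)+O(1)$, and the least number that permits positive entropy is of order $\log(1/\epsilon)$. The examples do not cover the subclass in which one matrix is the identity.
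\end{abstract}

\noindent{\bf Keywords:} nonlinear Markov chains, $\ell_1$-contractivity, opinion dynamics, matrix-tree theorem, topological entropy.

\section{Introduction}

In many models of opinion formation, the weight that individuals give to one another depends on their current standing in the group (see, e.g., \cite{jia}). The distribution of influence then evolves as a nonlinear Markov chain \cite{kol}. Askarzadeh, Fu, Halder, Chen and Georgiou \cite{ask} gave stability certificates for a class of such chains, based on the fact that a stochastic Jacobian cannot expand $\ell_1$-distances. For exponential reinforcement their certificate covers gains up to $1$, while their examples of instability have gain $4$. We ask how far the certified range can be extended.

The class in question is \cite[eq.\ (7)]{ask}, with the reinforcement at each state depending on the mass at that state. Given a $C^2$ function $r:[0,1]\to[0,1]$, put
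\[
h(x):=xr(x),\qquad g(x):=x-h(x).
\]
A \emph{network} is a pair $(C_0,C_1)$ of $n\times n$ row-stochastic matrices, $n\ge2$. It is \emph{positive} if all entries of both matrices are positive. It defines a self-map of the probability simplex $\cS_{n-1}$,
\begin{equation}\label{eq:map}
p(t+1)=f(p(t)),\qquad f(p):=C_0^\top h(p)+C_1^\top g(p),
\end{equation}
where $h$ and $g$ act entrywise. We call the network \emph{globally stable} if all orbits converge to the same fixed point.

The Jacobian of $f$ is $Q^\top$, where
\[
Q_{ij}=h'(p_i)(C_0)_{ij}+g'(p_i)(C_1)_{ij}.
\]
The certificate in \cite[Theorem 1]{ask} is positivity of $Q$. Since $h'+g'=1$, it applies to all positive networks exactly when
\begin{equation}\label{eq:M}
0\le h'(x)\le1\quad\text{for all }x\in[0,1].
\end{equation}

Our standing assumption is that
\begin{equation}\label{eq:A}
r(0)\in\{0,1\}\quad\text{and}\quad r'(0)\ne0.
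\end{equation}
Replacing $r$ by $1-r$ only interchanges $C_0$ and $C_1$, so we take $r(0)=0$ and $\kappa:=r'(0)>0$ throughout. Up to this symmetry, the four reinforcement functions of \cite{ask} are
\begin{subequations}\label{eq:fam}
\begin{align}
r(x)&=1-e^{-\gamma x}, && \gamma>0, && \gamma_\circ:=1,\label{eq:exp}\\
r(x)&=\gamma x, && 0<\gamma\le1, && \gamma_\circ:=\tfrac12.\label{eq:lin}
\end{align}
\end{subequations}
They satisfy \eqref{eq:A}, and they satisfy \eqref{eq:M} if and only if $\gamma\le\gamma_\circ$. For $\gamma>\gamma_\circ$ we measure the excess gain by
\[
\epsilon:=1-\gamma_\circ/\gamma .
\]

One might expect \eqref{eq:M} to be conservative. For small $\epsilon$, at most one row of $Q$ has negative entries, they are of size $O(\epsilon)$, and they occur only while the other states together hold less than $\epsilon$ of the mass. We show that this is nevertheless enough for multiple equilibria and for chaos. The reason is that $h(x)\approx\kappa x^2$ near zero. A lightly loaded state doubles the relative variation of a flow that passes through it, and $k$ such states in series amplify it by $2^k$ while holding almost no mass. We also show that, for the purpose of creating a second fixed point, no network of the same size does better than such a cascade.

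Most earlier results on the stability of nonlinear Markov chains are sufficient conditions. Butkovsky \cite{but} compares a Dobrushin coefficient with the Lipschitz constant of the kernel, and shows that the comparison is optimal when the kernel may be chosen freely. Multi-step extensions appear in \cite{shch,sary}, and Neumann \cite{neu} gives a uniqueness criterion based on the Brouwer degree. Chaos has been observed numerically in a different model, where walkers are biased by the occupation of their destination \cite{chit}. Here the nonlinearity is prescribed and only the network varies. We know of no earlier converse or size-dependent threshold for \eqref{eq:map}.

Section \ref{sec:nec} proves that \eqref{eq:M} is necessary (Theorem \ref{thm:main}). Section \ref{sec:size} treats the functions \eqref{eq:fam} on networks of a given size, with an exact criterion for uniqueness (Theorem \ref{thm:unique}) and bounds for stability and chaos (Theorem \ref{thm:size}). Section \ref{sec:models} evaluates the thresholds and gives an example. Section \ref{sec:conc} discusses what remains open.

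\section{Necessity of the $\ell_1$-certificate}\label{sec:nec}

\begin{thm}\label{thm:main}
Let $r:[0,1]\to[0,1]$ be $C^2$ and satisfy \eqref{eq:A}. The following are equivalent, with networks ranging over all sizes:
\begin{itemize}
\item[(a)] condition \eqref{eq:M} holds;
\item[(b)] every positive network is globally stable;
\item[(c)] every positive network has a unique fixed point;
\item[(d)] every positive network has zero topological entropy.
\end{itemize}
\end{thm}

\begin{proof}
Assume (a), and let $c>0$ be the smallest entry of $C_0$ and $C_1$. Then $Q$ is stochastic with entries at least $c$. By \cite[Theorem 6]{ask}, $f$ contracts $\ell_1$-distances by the factor $1-nc$, which gives (b) and (d). Clearly (b) implies (c). If (a) fails, then (c) and (d) fail by Propositions \ref{prop:two} and \ref{prop:chaos} below.
\end{proof}

\subsection{\bf Cascades}

We first construct networks in which some coordinates follow a prescribed differential equation. Let $(u,v)$ denote the pair $(g,h)$ in either order. For integers $k,l\ge0$, let $\cK_{k,l}$ be the cone of nonnegative linear combinations of the powers
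\[
u,\,u^2,\,u^4,\ldots,u^{2^k},\qquad v,\,v^2,\,v^4,\ldots,v^{2^l}.
\]

\begin{lemma}\label{lem:cascade}
Let $n=1+k+l+d$. For $m\in\mR^d_{\ge0}$ with $\one^\top m\le1$, let
\begin{equation}\label{eq:X}
X_j(m):=F_j(1-\one^\top m)-L_j(m_j),\quad j=1,\ldots,d,
\end{equation}
where $F_j\in\cK_{k,l}$ and $L_j\in\cK_{0,0}$. Put $t_0:=2\max\{k,l\}$. For every $\sigma>0$ there are $\theta\in(0,\sigma)$ and a nonempty open set of positive $n$-state networks such that the last $d$ coordinates $m(t)$ of every orbit satisfy
\begin{subequations}\label{eq:euler}
\begin{align}
|m(t_0)-m(0)|&<\sigma,\label{eq:euler0}\\
|m(t+1)-m(t)-\theta X(m(t))|&<\sigma\theta,\quad t\ge t_0.\label{eq:euler1}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The states are a \emph{hub} with mass $x$, a \emph{$u$-cascade} with masses $y_{u,1},\ldots,y_{u,k}$, a \emph{$v$-cascade} with masses $y_{v,1},\ldots,y_{v,l}$, and $d$ \emph{reservoirs} with masses $m_j$. To specify a network is to say in what proportions each state distributes its $h$-part and its $g$-part. For $w\in\{u,v\}$ define the outputs
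\[
o_{w,0}:=w(x),\qquad o_{w,i}:=h(y_{w,i})\quad(i\ge1).
\]
Write $F_j=\sum_{w,i}c_{jwi}\,w^{2^i}$ and $K=\max\{k,l\}$. For small $\delta>0$ put
\[
\delta_0:=1,\quad \delta_i:=\kappa^{-1}(\kappa\delta)^{2^i}\ (i\ge1),\quad\theta:=\delta\,\delta_K,
\]
so that $\theta/\delta_i\le\delta$ for $i\le K$. Mass is routed as follows.
\begin{itemize}
\item A fraction $\theta c_{jwi}/\delta_i$ of $o_{w,i}$ goes to reservoir $j$.
\item A fraction $\delta$ of $o_{w,0}$ goes to the first state of the $w$-cascade, if there is one.
\item For $i\ge1$, the rest of $o_{w,i}$ goes to the next state of the same cascade, if there is one.
\item Reservoir $j$ sends $\theta L_j(m_j)$ to the hub and keeps the rest.
\item All other mass goes to the hub.
\end{itemize}
The prescribed fractions are $O(\delta)$, so this defines a network for small $\delta$.

The following estimates are uniform over all orbits. At every step, $m$ changes by $O(\delta)$. Moreover,
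\begin{align*}
y_{w,1}(t+1)&=\delta\,w(x(t)),\\
y_{w,i+1}(t+1)&=(1-O(\delta))\,o_{w,i}(t),\quad i\ge1.
\end{align*}
Since $h(y)=\kappa y^2(1+O(y))$, induction on $i$ gives
\[
o_{w,i}(t)=\delta_i\,w(x(t-i))^{2^i}(1+O(\delta)),\qquad t\ge i.
\]
In particular the cascades hold mass $O(\delta)$ from time $K$ on. For $t\ge2K$ and $i\le K$ we therefore have
\[
x(t-i)=1-\one^\top m(t)+O(\delta).
\]
The inflow to reservoir $j$ is then $\theta\big(F_j(1-\one^\top m(t))+O(\delta)\big)$, and \eqref{eq:euler} holds for small $\delta$.

Finally, if \eqref{eq:euler1} holds at $t=t_0$ for all orbits, it holds for all $t\ge t_0$. Thus \eqref{eq:euler} amounts to two strict inequalities that depend continuously on the network and on $p(0)\in\cS_{n-1}$. By compactness they hold for all nearby networks, and these include an open set of positive ones.
\end{proof}

\subsection{\bf Multiple fixed points}

Suppose that \eqref{eq:M} fails. We can then order $(u,v)$ and choose $x_0\in(0,1)$ so that $u'(x_0)<0$, and hence $v'(x_0)>1$. Both functions are nonnegative and have nonzero derivative at $x_0$, so both are positive there. Define the positive numbers
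\begin{equation}\label{eq:ab}
\eta:=1-x_0,\quad\alpha:=-\eta\frac{u'(x_0)}{u(x_0)},\quad\beta:=\eta\frac{v'(x_0)}{v(x_0)}.
\end{equation}

We use the following case of Horn's theorem \cite{horn}. Let $f$ be a continuous self-map of $\cS_{n-1}$, and let $S_0\subset S_1$ be nonempty convex subsets, with $S_0$ compact and $S_1$ relatively open. If $f^t(S_1)\subset S_0$ for all large $t$, then $f$ has a fixed point in $S_0$.

\begin{prop}\label{prop:two}
Let $d=1$ in \eqref{eq:X}, and suppose that $X(m_-)<0<X(m_+)$ for some $0<m_-<m_+<1$. Then all networks in a nonempty open set of positive $(k+l+2)$-state networks have at least two fixed points. Such an $X$ exists whenever \eqref{eq:M} fails.
\end{prop}

\begin{proof}
Choose $\omega>0$ so that $X\le-\omega$ on the interval $[m_--\omega,\,m_-+2\omega]\subset(0,1)$. Apply Lemma \ref{lem:cascade} with $\sigma$ small. From time $t_0$ on, every increment of $m$ is smaller than $\omega$ in absolute value, and increments that start in this interval are at most $-\theta\omega/2$. An orbit with $m(0)<m_-+\omega$ has $m(t_0)<m_-+2\omega$. It therefore enters the set $\{m\le m_-\}$ within a bounded time and never leaves. Horn's theorem gives a fixed point in that set. The symmetric argument gives one in $\{m\ge m_+\}$.

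If \eqref{eq:M} fails, choose $k$ with $2^k\alpha>1$ and take
\[
X(m)=\eta\,\big(u(1-m)/u(x_0)\big)^{2^k}-m.
\]
This has the form \eqref{eq:X}, because $m=u(m)+v(m)$. It satisfies $X(\eta)=0$ and $X'(\eta)=2^k\alpha-1>0$.
\end{proof}

\subsection{\bf Chaos}

Let $Y$ be a smooth vector field on $\mR^3$ with flow $\varphi$. We say that $Y$ \emph{has a horseshoe} if some return map to a transversal surface has a compact hyperbolic invariant set of saddle type, on which it is conjugate to the full shift on two symbols. We use the field
\begin{equation}\label{eq:Y}
Y(z)=(z_2+\nu_3z_1,\ z_3+\nu_2z_1,\ \nu_1+z_1^2),
\end{equation}
which is a first-order form of $z_1'''=\nu_1+\nu_2z_1'+\nu_3z_1''+z_1^2$.

For suitable $\nu\in\mR^3$, this equation has an orbit homoclinic to an equilibrium with a real eigenvalue $\mu_1$ and a nonreal eigenvalue $\mu_2$ such that $0<-\operatorname{Re}\mu_2/\mu_1<1$. This is due to Ib\'a\~nez and Rodr\'iguez \cite{ir}. Wilczak \cite{wil} gave a computer-assisted proof with $\nu_2=-1$ and $\nu_3=0$. By Shil'nikov's theorem \cite{shil}, a field with such an orbit has a horseshoe. We fix such a $\nu$.

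Lemma \ref{lem:cascade} gives no control of derivatives. We therefore need to know that entropy survives a merely continuous approximation.

\begin{lemma}\label{lem:entropy}
If $Y$ has a horseshoe, there are a closed ball $B\subset\mR^3$ and $\sigma>0$ with the following property. Let $f$ be a continuous self-map of a compact metric space $\Omega$, let $Z:\Omega\to\mR^3$ and $\iota:B\to\Omega$ be continuous, and let $\vartheta>0$. Suppose that
\begin{itemize}
\item[i)] $|Z(f(p))-Z(p)|\le\sigma$ for all $p\in\Omega$,
\item[ii)] $|Z(f(p))-Z(p)-\vartheta Y(Z(p))|\le\sigma\vartheta$ if $Z(p)\in B$,
\item[iii)] $|Z(\iota(z))-z|\le\sigma$ for all $z\in B$.
\end{itemize}
Then $f$ has positive topological entropy.
\end{lemma}

\begin{proof}
Let $P(z)=\varphi_{T(z)}(z)$ be the return map. Let $\Lambda=\Lambda_0\cup\Lambda_1$ be its hyperbolic set, divided according to the zeroth symbol. By the implicit function theorem, $T$ and $P$ extend smoothly to a neighborhood of $\Lambda$ in $\mR^3$, with
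\begin{equation}\label{eq:T}
T(\varphi_s(z))=T(z)-s\quad\text{for small }s.
\end{equation}
The derivative ${\rm d}P$ annihilates $Y$. At $q\in\Lambda$, let $E^+_q$ be the unstable line, and let $E_q^-$ be the plane spanned by the stable line and $Y(q)$. After replacing $P$ by an iterate, ${\rm d}P$ expands $E^+$ by at least $3$ and has norm at most $1/3$ on $E^-$. Every binary sequence is still the itinerary of a point of $\Lambda$. Define the boxes
\[
R_q:=\{q+e^++e^-\mid e^\pm\in E^\pm_q,\ |e^\pm|\le\rho\},
\]
and call the two faces $|e^+|=\rho$ the \emph{ends} of $R_q$.

We choose $\rho$, then $\omega$, then $\sigma$ sufficiently small. Boxes centered on $\Lambda_0$ are then farther than $\rho$ from those centered on $\Lambda_1$. On the $4\rho$-neighborhood of $\Lambda$, the function $T$ lies between positive constants $T_-$ and $T_+$ and has a Lipschitz constant $M$. The projections onto $E^\pm$ are uniformly bounded. Hence, by Taylor's formula, if $z=q+e^++e^-\in R_q$, then any point $P(q)+\tilde e^++\tilde e^-$ within $\omega$ of $P(z)$ satisfies
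\begin{equation}\label{eq:box}
|\tilde e^-|\le\rho,\qquad|\tilde e^+-{\rm d}P\,e^+|\le\rho.
\end{equation}
Let $B$ contain the unit neighborhood of all points $\varphi_s(z)$ with $z$ in a box and $0\le s\le T(z)$.

For $p\in\Omega$, define $z(\tau,p)$ for real $\tau\ge0$ by linear interpolation of $z(t\vartheta,p)=Z(f^t(p))$. By i) and ii), this curve has velocity $Y(z)+O(\sigma)$ while it is farther than $\sigma$ from the complement of $B$. So whenever $z=z(\tau,p)$ lies in a box, Gronwall's inequality gives
\begin{equation}\label{eq:gron}
|z(\tau+s,p)-\varphi_s(z)|\le\omega,\qquad0\le s\le T(z).
\end{equation}
Put $\tau_0=0$, $z_j=z(\tau_j,p)$ and $\tau_{j+1}=\tau_j+T(z_j)$, for as long as $z_j$ lies in a box. These quantities are continuous in $p$, and $|z_{j+1}-P(z_j)|\le\omega$.

Fix $q\in\Lambda$. Applying $\iota$ to the segment $\{q+e^+\mid|e^+|\le2\rho\}$ and passing to a subpath, we get a path in $\Omega$ along which $z_0$ stays in $R_q$ and joins its ends. Suppose that, along some path, $z_j$ stays in $R_{P^j(q)}$ and joins its ends. By \eqref{eq:box}, the $E^-$-component of $z_{j+1}-P^{j+1}(q)$ has length at most $\rho$, while the $E^+$-component runs from at most $-2\rho$ to at least $2\rho$. Along a subpath, $z_{j+1}$ therefore stays in $R_{P^{j+1}(q)}$ and joins its ends. It follows that every binary word of length $K$ is the itinerary of $z_0,\ldots,z_{K-1}$ for some $p\in\Omega$.

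It remains to separate these points. Let $p,p'$ be two of them, and suppose that $|z(\tau,p)-z(\tau,p')|\le\omega$ for $0\le\tau\le KT_+$. We show by induction that $|\tau_j'-\tau_j|\le2M\omega$. If this holds for some $j<K$, we may assume by symmetry that $s:=\tau_j'-\tau_j\ge0$. Then $|z_j'-\varphi_s(z_j)|\le2\omega$ by \eqref{eq:gron}, and \eqref{eq:T} gives
\[
|\tau'_{j+1}-\tau_{j+1}|=|T(z_j')-T(\varphi_s(z_j))|\le2M\omega.
\]
Also $|z_j'-z_j|=O(\omega)<\rho$ for each $j<K$, so the two itineraries agree.

Thus there are $2^K$ orbits whose $Z$-images are pairwise more than $\omega$ apart at some time $t\le\lceil KT_+/\vartheta\rceil$. Since $Z$ is uniformly continuous, the entropy is at least $(\vartheta/T_+)\log2$.
\end{proof}

\begin{prop}\label{prop:chaos}
Suppose that \eqref{eq:M} fails, and let $\alpha,\beta$ be as in \eqref{eq:ab}. If $k\ge2$, $2^k\alpha\ge16$ and $2^l\beta\ge16$, then all networks in a nonempty open set of positive $(k+l+4)$-state networks have positive topological entropy.
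\end{prop}

\begin{proof}
We find a small copy of \eqref{eq:Y} inside \eqref{eq:X}. Take $d=3$ and $L_j(m_j)=jm_j$. Write $m_j=\eta/3+\xi_j$ and $s=\one^\top\xi$, so that $1-\one^\top m=x_0-s$. The function $\Phi_j(s):=F_j(x_0-s)$ may be any nonnegative combination of
\[
U_i(s):=\Big(\frac{u(x_0-s)}{u(x_0)}\Big)^{2^i},\quad V_i(s):=\Big(\frac{v(x_0-s)}{v(x_0)}\Big)^{2^i},
\]
with $i\le k$ and $i\le l$, respectively. At $s=0$ these equal $1$ and have slopes $2^i\alpha/\eta$ and $-2^i\beta/\eta$.

Let $c=(\frac12,-8,\frac{27}2)^\top$. The numbers $3c_j/j$ lie in $(-16,16)$. We can therefore choose $\Phi_j$, with all coefficients strictly positive, so that $\Phi_j(0)=j\eta/3$ and $\Phi_j'(0)=c_j$. Since $U_0'(0)\ne0$, the second-order Taylor polynomials of $U_0$, $U_1=U_0^2$ and $U_2=U_0^4$ at $0$ are linearly independent. By adjusting their coefficients we can thus make any sufficiently small change to $\Phi_j(0)$, $\Phi_j'(0)$ and $\Phi_j''(0)$, keeping all coefficients positive.

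The equation $\dot m=X(m)$ reads $\dot\xi=A\xi+G(s)$, where
\begin{align*}
A&:=c\one^\top-\diag(1,2,3),\\
G_j(s)&:=\Phi_j(s)-j\eta/3-c_js.
\end{align*}
The characteristic polynomial of $A$ is
\begin{align*}
&(\mu+1)(\mu+2)(\mu+3)-\tfrac12(\mu+2)(\mu+3)\\
&\quad+8(\mu+1)(\mu+3)-\tfrac{27}2(\mu+1)(\mu+2)=\mu^3,
\end{align*}
so $A^3=0$. The rows $\one^\top,\one^\top A,\one^\top A^2$ have the same span as $(1,1,1)$, $(1,2,3)$, $(1,4,9)$. Hence $\zeta_i:=\one^\top A^{i-1}\xi$, $i=1,2,3$, are coordinates, in which
\[
\dot\zeta=(\zeta_2,\zeta_3,0)+H(\zeta_1),\qquad H_i:=\one^\top A^{i-1}G.
\]
Here $H(0)=H'(0)=0$. After a small adjustment of the second derivatives we may assume that $\chi:=H_3''(0)/2\ne0$. For small $\lambda>0$ make a further adjustment, leaving $H''(0)$ unchanged, so that
\[
H(0)=(0,0,\lambda^6\nu_1/\chi),\quad H'(0)=(\lambda\nu_3,\lambda^2\nu_2,0).
\]
The coefficients stay bounded, so the remainder in the second-order Taylor expansion of $H$ is $o(s^2)$ uniformly in $\lambda$. Substituting $\zeta_i=\lambda^{i+2}z_i/\chi$ gives
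\[
\dot z=\lambda\,\big(Y(z)+o(1)\big)\quad\text{as }\lambda\to0,
\]
uniformly on bounded sets.

Take $B$ and $\sigma$ from Lemma \ref{lem:entropy}. Fix $\lambda$ so small that the $o(1)$ term is below $\sigma/2$ on $B$, and that each $z\in B$ corresponds to a positive vector $m$ with $\one^\top m<1$. Now apply Lemma \ref{lem:cascade}. The set $\Omega:=f^{t_0}(\cS_{n-1})$ is compact and forward invariant. Let $Z(p)$ be the $z$-coordinates of the reservoir masses of $p$. Let $\iota(z)$ be the image under $f^{t_0}$ of the distribution that has reservoir coordinates $z$ and all remaining mass in the hub. If the tolerance in Lemma \ref{lem:cascade} is small enough, \eqref{eq:euler} gives i)--iii) with $\vartheta=\lambda\theta$.
\end{proof}

\begin{remark}
That sensitivities multiply along a cascade is familiar from cell signaling \cite{khol}. Creating chaos in a network by tuning it to a triple zero eigenvalue is the method of \cite{drubi,nij}. The path argument in Lemma \ref{lem:entropy} is in the spirit of the topological horseshoes of \cite{ky}.
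\end{remark}

\section{Networks of a given size}\label{sec:size}

From now on $r$ is one of the functions \eqref{eq:fam}. On $(0,1)$ define
\[
a:=h'/h,\qquad b:=g'/g,\qquad E(x):=xb(x).
\]
Thus $E(x)=1-\gamma x$ for \eqref{eq:exp}, and $E(x)=1-\gamma x/(1-\gamma x)$ for \eqref{eq:lin}. In both cases $b$ is strictly decreasing, and $1-E$ is convex, nonnegative and zero at $0$. Since $r$ is increasing and concave with $r(0)=0$,
\begin{equation}\label{eq:elast}
b(x)<1/x<a(x)\le2/x.
\end{equation}

\begin{thm}\label{thm:unique}
Let $r$ be as in \eqref{eq:fam}, let $n\ge2$, and put $N:=2^{n-2}$. Every positive $n$-state network has a unique fixed point if and only if
\begin{equation}\label{eq:U}
b(m)+N\,b(1-m)\ge0\quad\text{for all }m\in(0,\tfrac12).
\end{equation}
\end{thm}

\begin{proof}
The left side of \eqref{eq:U} is the logarithmic derivative of
\[
\psi(m):=g(m)/g(1-m)^N.
\]
If \eqref{eq:U} fails, there are $m_-<m_+$ and $\mu>0$ with $\psi(m_-)>\mu>\psi(m_+)$. Proposition \ref{prop:two}, with $k=n-2$, $l=0$ and
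\[
X(m)=\mu\,g(1-m)^N-g(m),
\]
gives a positive $n$-state network with at least two fixed points.

Conversely, assume \eqref{eq:U} and fix a positive network. The map $f$ sends $\cS_{n-1}$ into its relative interior, so $p\mapsto p-f(p)$ has Brouwer degree $1$ there. It thus suffices to show that, at every fixed point $p$,
\[
D:=\det\big((I-Q^\top)|_{\cT}\big)>0,\qquad\cT:=\{y\mid\one^\top y=0\}.
\]

The matrix $I-Q^\top$ maps $\mR^n$ into $\cT$, so $D$ is the sum of its principal minors of order $n-1$. The matrix-tree theorem, which holds for weights of either sign, gives
\begin{equation}\label{eq:tree}
D=\sum_{k=1}^n\ \sum_{\tau\in\mathbb T_k}\ \prod_{(i,j)\in\tau}Q_{ij}.
\end{equation}
Here $\mathbb T_k$ is the set of spanning trees directed towards $k$. In such a tree, each state other than $k$ has exactly one outgoing edge.

We compare $Q$ with the stationary flow
\[
J_{ij}:=h(p_i)(C_0)_{ij}+g(p_i)(C_1)_{ij}>0.
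\]
Since $p$ is fixed, $\diag(p)-J$ has zero row and column sums, so all its cofactors are equal. Hence
\[
W:=\sum_{\tau\in\mathbb T_k}\prod_{(i,j)\in\tau}J_{ij}>0
\]
does not depend on $k$. The ratio $Q_{ij}/J_{ij}$ is an average of $a(p_i)$ and $b(p_i)$ with positive weights. By \eqref{eq:elast},
\begin{equation}\label{eq:ratio}
b(p_i)<Q_{ij}/J_{ij}\le2/p_i.
\end{equation}

Number the states so that $p_1$ is largest. If $b(p_1)\ge0$, then all $Q_{ij}$ are positive and $D>0$. Suppose that $b(p_1)<0$. Letting $m\to\frac12$ in \eqref{eq:U} shows that $b(\frac12)\ge0$. Therefore $m:=1-p_1<\frac12$, and $b(p_i)>0$ for $i\ge2$. By \eqref{eq:ratio}, the trees directed towards $1$ contribute more than $W\prod_{i\ge2}b(p_i)$ to \eqref{eq:tree}. The trees directed towards $k\ge2$ contribute at least $W\,b(p_1)\prod_{i\ne1,k}(2/p_i)$. Summing over $k$,
\begin{equation}\label{eq:det}
\frac DW\prod_{i\ge2}p_i>\prod_{i\ge2}E(p_i)+N\,m\,b(1-m).
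\end{equation}
Now $0<E(p_i)\le1$ for $i\ge2$, and $1-E$ is superadditive because it is convex and zero at $0$. Hence
\[
\prod_{i\ge2}E(p_i)\ge1-\sum_{i\ge2}\big(1-E(p_i)\big)\ge E(m)=m\,b(m).
\]
By \eqref{eq:U}, the right side of \eqref{eq:det} is nonnegative, so $D>0$.
\end{proof}

\begin{remark}
The degree argument is standard and is applied to nonlinear chains in \cite{neu}. Spanning trees are used to bound the sensitivity of linear chains in terms of their size in \cite{oc,owen}.
\end{remark}

\begin{remark}
Assumption \eqref{eq:A} cannot be dropped from Theorem \ref{thm:main}. For $r(x)=0.5+0.3x$ we have $h'(1)=1.1$, so \eqref{eq:M} fails. In this case $a(x)\le e^{0.6x}/x$, and $b(p_1)<0$ forces $m<\frac16$ and $b(p_1)\ge-\frac12$. The proof above gives \eqref{eq:det} with $e^{0.1}$ in place of $N$, and the right side is then at least $\frac89-\frac1{12}e^{0.1}>0$. So every positive network, of any size, has a unique fixed point.
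\end{remark}

Uniqueness of the fixed point does not exclude oscillation. The next result shows that any failure of global stability needs logarithmically many states, and that logarithmically many suffice for chaos.

\begin{thm}\label{thm:size}
Let $r$ be as in \eqref{eq:fam}, with $\gamma>\gamma_\circ$ and $\epsilon=1-\gamma_\circ/\gamma$.
\begin{itemize}
\item[(a)] If $2\le n\le\log_2(1/\epsilon)-3$, every positive $n$-state network is globally stable.
\item[(b)] If $n\ge3\log_2(1/\epsilon)+16$, some positive $n$-state network has positive topological entropy.
\end{itemize}
\end{thm}

\begin{proof}
(a) We have $\epsilon\le2^{-n-3}\le\frac1{32}$. The function $h$ is increasing, while $g$ increases on $[0,1-\epsilon]$ and decreases on $[1-\epsilon,1]$. Moreover $g(1-2\epsilon)\le g(1)$. For \eqref{eq:lin} this is an equality, and for \eqref{eq:exp} it is the inequality $e^{2s}\le(1+s)/(1-s)$ with $s=\gamma\epsilon$. So the difference quotients of $g$ and $h$ are nonnegative unless both arguments exceed $1-2\epsilon$. Also $|g'|+|h'|\le2$, so $f$ is $2$-Lipschitz in $\ell_1$.

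Let $p^\star$ be a fixed point, which exists by Brouwer's theorem, and let $c$ be the smallest entry of $C_0$ and $C_1$. Unless $\min\{p_i,p_i^\star\}>1-2\epsilon$ for some $i$, the difference quotients give $f(p)-p^\star=\tilde Q^\top(p-p^\star)$, with $\tilde Q$ stochastic and $\tilde Q_{ij}\ge c$. In that case
\[
\|f(p)-p^\star\|_1\le(1-nc)\|p-p^\star\|_1.
\]
This proves the claim if no entry of $p^\star$ exceeds $1-2\epsilon$. Assume then that $p_1^\star>1-2\epsilon$. The contraction can fail only if $p_1>1-2\epsilon$, which implies $\|p-p^\star\|_1\le4\epsilon$. Hence every orbit eventually stays within $8\epsilon$ of $p^\star$.

Let $\Omega$ be the union of $\{p^\star\}$ and the limit set of an orbit. It is a compact subset of the relative interior of the simplex, $f(\Omega)=\Omega$, and $1-p_1\le6\epsilon$ on $\Omega$. We must show that $\Omega$ is a single point. Let $\overline p_i$ and $\underline p_i$ be the maximum and minimum of $p_i$ on $\Omega$, and put $\rho_i:=\log(\overline p_i/\underline p_i)$. Define
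\[
\overline J_{ij}:=(C_0)_{ij}\max h+(C_1)_{ij}\max g,
\]
with maxima over $[\underline p_i,\overline p_i]$, and define $\underline J_{ij}$ with minima. For $j\ge2$, both $g$ and $h$ increase on $[\underline p_j,\overline p_j]$. Together with $f(\Omega)=\Omega$, this gives
\[
\sum_i\overline J_{ji}=\overline p_j\le\sum_i\overline J_{ij},\qquad
\sum_i\underline J_{ji}=\underline p_j\ge\sum_i\underline J_{ij}.
\]
Sum over $j$ in a nonempty set $S\subset\{2,\ldots,n\}$ and cancel the flows within $S$. Dividing the two inequalities, we obtain
\begin{equation}\label{eq:cut}
\frac{\sum_{i\in S,\,j\notin S}\overline J_{ij}}{\sum_{i\in S,\,j\notin S}\underline J_{ij}}\le
\frac{\sum_{i\notin S,\,j\in S}\overline J_{ij}}{\sum_{i\notin S,\,j\in S}\underline J_{ij}}.
\end{equation}

Since $\gamma\le\frac{32}{31}\gamma_\circ$, we have $|E|\le1$ on $(0,1)$ and $E\ge1-7\epsilon$ on $(0,6\epsilon]$. With \eqref{eq:elast}, this shows that $\log(\overline J_{ij}/\underline J_{ij})$ is at most $2\rho_i$ for all $i$, and at least $(1-7\epsilon)\rho_i$ for $i\ge2$. So \eqref{eq:cut} implies
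\[
(1-7\epsilon)\min_{i\in S}\rho_i\le2\max_{i\notin S}\rho_i.
\]
Start from $S=\{2,\ldots,n\}$ and repeatedly remove a state that attains the minimum. This yields $\rho_i\le\Gamma\rho_1$ for all $i$, where
\[
\Gamma:=\Big(\frac2{1-7\epsilon}\Big)^{n-1}\le\frac{32}{25}\,2^{n-1},
\]
because $(n-1)\epsilon\le\frac1{32}$. By conservation of mass,
\[
1-\underline p_1\le\sum_{i\ge2}\overline p_i\le e^{\Gamma\rho_1}\sum_{i\ge2}\underline p_i\le e^{\Gamma\rho_1}(1-\overline p_1).
\]
Put $\Delta:=\overline p_1-\underline p_1$. Since $\underline p_1\ge1-6\epsilon\ge\frac{13}{16}$,
\[
\frac\Delta{6\epsilon}\le\log\frac{1-\underline p_1}{1-\overline p_1}\le\Gamma\rho_1\le\frac{16}{13}\,\Gamma\Delta.
\]
But $6\epsilon\cdot\frac{16}{13}\Gamma\le\frac38\cdot\frac{16}{13}\cdot\frac{32}{25}<1$. Hence $\Delta=0$, all $\rho_i$ vanish, and $\Omega=\{p^\star\}$.

(b) In \eqref{eq:ab} take $u=g$, $v=h$ and $\eta=\epsilon/2$. Then
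\[
-b(x_0)\ge\gamma x_0/\gamma_\circ-1\ge\epsilon/2,\qquad a(x_0)\ge1,
\]
so $\alpha\ge\epsilon^2/4$ and $\beta\ge\epsilon/2$. Proposition \ref{prop:chaos} applies with $l=\lceil\log_2(1/\epsilon)\rceil+5$ and $k=n-4-l\ge2\log_2(1/\epsilon)+6$.
\end{proof}

The use of upper and lower bounds in part (a) follows the small-gain method for monotone systems \cite{as}. A globally stable map has zero entropy, since its only invariant probability measure is a point mass. The smallest positive network with positive entropy therefore has between $\log_2(1/\epsilon)-3$ and $3\log_2(1/\epsilon)+17$ states.

\section{Exponential-influence and DeGroot-Friedkin models}\label{sec:models}

We now evaluate the criterion \eqref{eq:U}.

\subsection{\bf Case $r(x)=1-e^{-\gamma x}$ or $e^{-\gamma x}$}

\begin{prop}\label{prop:exp}
Let $n\ge2$ and $\gamma>0$. Every positive $n$-state network has a unique fixed point if and only if
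\[
\gamma\le1+\frac{2^{n/2}}{2^{n-2}+1}.
\]
\end{prop}

\begin{proof}
Here $b(x)=1/x-\gamma$, so \eqref{eq:U} reads
\[
(N+1)\gamma\le\frac1m+\frac N{1-m}.
\]
The infimum of the right side over $(0,\frac12)$ is its value $(1+\sqrt N)^2$ at $m=1/(1+\sqrt N)$.
\end{proof}

The threshold is $2$ for two states, $9/5$ for four and $25/17$ for six. For twenty states it is already below $1.004$.

\subsection{\bf Case $r(x)=\gamma x$ or $1-\gamma x$}

\begin{prop}\label{prop:lin}
For each $n\ge2$ there is $\gamma_n\in[\frac12,1]$ such that, for $0<\gamma\le1$, every positive $n$-state network has a unique fixed point if and only if $\gamma\le\gamma_n$. As $n\to\infty$,
\[
\gamma_n=\tfrac12+(1+o(1))\,2^{-(n-1)/2}.
\]
\end{prop}

\begin{proof}
The function $b$ is continuous and decreasing in $\gamma$, and nonnegative for $\gamma\le\frac12$. So \eqref{eq:U} defines an interval $(0,\gamma_n]$ with $\gamma_n\ge\frac12$. For $\gamma>\frac12$, multiplying \eqref{eq:U} by $m\,g(1-m)$ turns it into
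\[
2\gamma N\,m(\epsilon-m)\le E(m)\,g(1-m).
\]
Only $m<\epsilon$ matters. On this range the right side tends to $\frac12$ uniformly as $\epsilon\to0$, and the maximum of the left side is $\gamma N\epsilon^2/2$. If $N\epsilon^2$ is held fixed as $n\to\infty$, the condition therefore eventually holds when $N\epsilon^2<2$ and fails when $N\epsilon^2>2$. The claim follows from $\gamma-\frac12=\gamma\epsilon$.
\end{proof}

By Propositions \ref{prop:exp} and \ref{prop:lin}, in both models the smallest positive network with several fixed points has $2\log_2(1/\epsilon)+O(1)$ states as $\epsilon\to0$.

\subsubsection{Example}
Let $r(x)=\frac34x$ and $n=5$, so that $N=8$. Then $\psi(0.1)\approx1726$ and $\psi(0.3)\approx1556$, and we may take $\mu=1640$. With the hub first and the reservoir last, the construction in Lemma \ref{lem:cascade} gives
\begin{align*}
C_0&=\begin{bmatrix}1&0&0&0&0\\0&0&1&0&0\\0&0&0&1&0\\1-\mu\delta&0&0&0&\mu\delta\\0&0&0&0&1\end{bmatrix},\\
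C_1&=\begin{bmatrix}1-\delta&\delta&0&0&0\\1&0&0&0&0\\1&0&0&0&0\\1&0&0&0&0\\\theta&0&0&0&1-\theta\end{bmatrix},
\end{align*}
where $\theta=(3/4)^7\delta^9$. For small $\delta$, this network and all sufficiently close positive ones have a fixed point with $p_5\le0.1$ and another with $p_5\ge0.3$. An orbit that starts in either region eventually stays in it.

\section{Concluding remarks and open questions}\label{sec:conc}

For the class \eqref{eq:map} under assumption \eqref{eq:A}, no method can certify all positive networks for more reinforcement functions than the $\ell_1$-theory of \cite{ask} does. For the exponential and linear models, knowing the number of states extends the admissible range of gains only by an exponentially small amount.

The results have three limitations. First, the threshold for uniqueness is exact, but the admissible excess gain for global stability is located only between constant multiples of $2^{-n}$ and $2^{-n/2}$. We do not know whether the two thresholds coincide. Second, our networks have widely separated time scales, and we have not shown that their chaotic sets attract. Third, a cascade must move the $h$-part of the mass as well as the $g$-part. The examples therefore lie outside the subclass $C_0=I$, to which the applications in \cite[Sections III--IV]{ask} belong. For that subclass they show only that an extension of the certified range, valid for all sizes, must use structure that general networks lack.

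\end{document}
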